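# The Lai–Robbins Theorem for Multi-Armed Bandits with Impatient Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Shao and Fang (2024), arm $k$ leaves for good after $m_k$ consecutive rounds without a pull. We determine the exact coefficient of $\ln T$ in the optimal regret, for every patience vector and every instance of a one-parameter exponential family. A single algorithm attains it on all instances when the load $\sum_k 1/m_k$ is below $1/2$, and up to load $1$ when the patience values divide one another. The first case rests on a new reconfiguration theorem for pinwheel schedules. Unlike in the classical problem, an asymptotically optimal algorithm need not exist: we give a counterexample at load $5/6$. For Gaussian rewards, $5/6$ is also the exact load below which the regret always stays within a constant factor of the Lai–Robbins bound.

## 1. Introduction

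The stochastic Multi-Armed Bandit (MAB) problem has an exact benchmark. Lai and Robbins (1985) showed that an algorithm with subpolynomial regret on all instances must pay at least $(C_{\rm LR}(\boldsymbol\mu)-o(1))\ln T$, where
$$C_{\rm LR}(\boldsymbol\mu)=\sum_{k\ne k^*}\frac{\Delta_k}{d(\mu_k,\mu^*)} .$$
Here $\Delta_k$ is the reward gap and $d$ is the Kullback–Leibler divergence. They also showed that one algorithm meets this bound on every instance.

The benchmark assumes that an arm can be set aside and revisited at will. Advertisers and crowd workers do not wait indefinitely, which led Shao and Fang (2024) to give each arm a *patience* $m_k$.

**Example (Online Advertising).** A site has two advertisers, each of whom withdraws after $m$ consecutive slots without a display. The Lai–Robbins bound treats the better ad's mean as known, because that ad is shown far more often. Here the site gets at most $m-1$ observations of the better ad for each display of the worse one. It must let the worse ad go while both means are uncertain, and it cannot undo a mistake.

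When all arms fit into a repeating cycle, the FC-SE algorithm of Shao and Fang has coefficient at most $\sum_{k\neq k^*} 32(1+n_k/n_{k^*})/\Delta_k$, where $n_k$ counts the pulls of arm $k$ in the cycle. When some very patient arms do not fit, their guarantee is of order $T^{2/3}$. To our knowledge, no instance-dependent lower bound reflects patience at all. We therefore ask: *1) What replaces the Lai–Robbins constant? 2) Can one algorithm attain it on every instance?*

### 1.1. Our Contributions

- We find the exact constant $C(\boldsymbol\mu,\boldsymbol m)$. No consistent algorithm beats it, and at each instance some consistent algorithm attains it (Theorems 3.1 and 4.1).
- Our algorithm FC-Plan attains $C$ on all instances at once if the load is below $1/2$, or if the patience values form a divisibility chain. When all patience values are finite, it does so whenever any algorithm does (Theorem 4.3).
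- For $\boldsymbol m=(2,3,\infty)$, no algorithm attains $C$ on all instances (Theorem 3.2).
- For Gaussian rewards and any fixed load below $5/6$, we show that $C=\sum_{k\ne k^*}\frac{2}{\Delta_k}(1+\Theta(1/m_k))$ (Theorem 4.4). At load $5/6$, the ratio $C/C_{\rm LR}$ can be unbounded.
- For Gaussian rewards, FC-Plan recovers $C_{\rm LR}$ once patience tends to infinity, however slowly. Thompson Sampling and anytime KL-UCB need patience $T^{1-o(1)}$ even for subpolynomial regret (Corollary 4.5 and Proposition 3.3).

### 1.2. Related Work

Graves and Lai (1997) expressed optimal regret constants as optimization problems over sample counts, and Boone and Maillard (2025) treat communicating Markov decision processes. In these settings information can be collected in any order. The closest work on irreversible allocation is by Hu and Wei (1989) and Chan, Fuh and Hu (2006), where arms obey a prescribed precedence order. In our problem the learner chooses the order, and must keep pulling an arm to retain it.

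For two Gaussian arms, Garivier, Kaufmann and Lattimore (2016) showed that explore-then-commit strategies have optimal constant $4/\Delta$ instead of $2/\Delta$. This is essentially our case $\boldsymbol m=(2,2)$. Our dismissal test is the likelihood ratio test of Chernoff (1959) and Garivier and Kaufmann (2016). The division of our algorithm into pilot, plan and fallback follows Lattimore and Szepesvári (2017). Proposition 3.3 adapts an argument of Fan and Glynn (2021). Ben-Porat and Torkan (2023) study worst-case regret under a related exposure constraint.

Keeping all arms forever is the *pinwheel scheduling* problem (Holte et al., 1989). Kawamura (2024) proved that every finite list of integer periods with $\sum_k1/m_k\le5/6$ is schedulable. The classical example $(2,3,M)$ shows that this is tight. Deciding schedulability is PSPACE-complete (Fotakis et al., 2026). A learner must also move from one schedule to another, and we know of no earlier theorem on that question.

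## 2. Preliminaries

There are $K\ge2$ arms. Rewards are independent and come from a regular one-parameter exponential family, indexed by its mean in an open interval $\Theta$. Bernoulli and Gaussian rewards are examples, and "Gaussian" always means variance one. The divergence $d(x,y)$ is extended to boundary values of $x$ by continuity.

An *instance* is a vector $\boldsymbol\mu\in\Theta^K$ with a unique best arm $k^*$. Write $\mu^*=\mu_{k^*}$ and $\Delta_k=\mu^*-\mu_k$. Let $N_k(t)$ count the pulls of arm $k$ through round $t$, and set
$$\rho_T=\sum_k\Delta_kN_k(T),\qquad R_T=\mathbb E[\rho_T].$$
An algorithm may use $T$ and $\boldsymbol m$. It is *consistent* if $R_T=o(T^a)$ for every instance and every $a>0$.

Each arm has patience $m_k\in\{2,3,\dots\}\cup\{\infty\}$. We call it *impatient* if $m_k<\infty$ and *patient* otherwise. An impatient arm leaves at the end of the first round $\tau_k$ that completes $m_k$ consecutive rounds without a pull. The *load* is $\ell=\sum_k1/m_k$.

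Unless stated otherwise, $K$, $\boldsymbol m$ and $\boldsymbol\mu$ are fixed as $T\to\infty$. An arm with patience at least $(\ln T)^3$ may be counted as patient. Reducing patience preserves our lower bounds, and our algorithm commits to one arm within $O(\ln^2T)$ rounds.

**Regimes.** A *state* records, for each impatient arm, either its age (the number of rounds since its last pull) or the fact that it has left. All ages start at zero. The reachable states form a finite directed graph with $V$ vertices, whose edges are labelled by pulls.

A *regime* is a strongly connected component that contains a cycle. The same arms are present throughout a regime.

- A regime is *full* if all arms are present. We call $\boldsymbol m$ *schedulable* if a full regime exists.
- A *hub* is a full regime with a closed walk that pulls every arm. If all arms are impatient, every full regime is a hub.
- $\mathrm{Cone}(D)\subseteq\mathbb R_+^K$ is the convex cone generated by the pull counts of the simple cycles of regime $D$.

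**Evidence.** Given pull counts $n\in\mathbb R^K_+$, the evidence against arm $k$ is
$$I_k(n,\boldsymbol\mu)=\inf\Big\{\sum_jn_j\,d(\mu_j,\lambda_j):\ \boldsymbol\lambda\in\Theta^K,\ \lambda_k=\max_j\lambda_j\Big\}.$$
Terms with $n_j=0$ are omitted. As a function of $n$, it is concave, nondecreasing and positively homogeneous. Optimizing the other coordinates given $\lambda_k=x$ yields
$$I_k(n,\boldsymbol\mu)=\min_{x\in[\mu_k,\mu^*]}\Big\{n_kd(\mu_k,x)+\sum_{j:\mu_j>x}n_jd(\mu_j,x)\Big\}.\tag{1}$$
If $\boldsymbol\mu,\boldsymbol\nu\in J^K$ for a compact interval $J\subset\Theta$, the infimum can be restricted to $J^K$. Hence
$$|I_k(n,\boldsymbol\mu)-I_k(n',\boldsymbol\nu)|\le c_J\big(\|n-n'\|_1+\|n\|_1\|\boldsymbol\mu-\boldsymbol\nu\|_\infty\big).\tag{2}$$

**Definition 2.1.** A *route* consists of distinct regimes $D_1,\dots,D_q$ and vectors $x^i\in\mathrm{Cone}(D_i)$, where $D_1$ is full and each regime is reachable from the previous one. Put $n^i=x^1+\dots+x^i$. Let $i(k)$ be the last index at which arm $k$ is present. The route is *feasible for* $\boldsymbol\mu$ if $i(k^*)=q$ and
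$$I_k(n^{i(k)},\boldsymbol\mu)\ge1\qquad\text{for all }k\ne k^*.$$
Its *length* is $\|n^q\|_1$ and its *cost* is $\sum_k\Delta_kn^q_k$. Let $C_D(\boldsymbol\mu,\boldsymbol m)$ be the infimum of the costs of feasible routes with $D_1=D$, and define
$$C(\boldsymbol\mu,\boldsymbol m)=\min_DC_D(\boldsymbol\mu,\boldsymbol m).$$
An empty infimum is $\infty$.

A route describes exploration in units of $\ln T$ rounds. Feasibility says that the evidence against each arm is complete before that arm leaves.

## 3. Hardness of the Problem and Limitations of Existing Approaches

### 3.1. The Instance-Dependent Lower Bound

Let $D_{\rm first}$ be the first regime that the algorithm visits. It is reached within $V$ rounds.

**Theorem 3.1.** *Consistent algorithms exist only if $\boldsymbol m$ is schedulable. Every consistent algorithm satisfies, on every instance,*
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge C(\boldsymbol\mu,\boldsymbol m).$$
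*More precisely, $\Pr(D_{\rm first}=D,\ \rho_T\le A\ln T)\to0$ for every regime $D$ and every $A<C_D(\boldsymbol\mu,\boldsymbol m)$.*

The idea is to apply a change of measure at each departure time, and then read a feasible route off the sample path. Proofs for this section are in Appendix A.

### 3.2. An Optimal Algorithm Need Not Exist

Two arms with patience $2$ and $3$ leave no room for a third. The learner must decide how to compare them before seeing the third arm, yet the best way to do so depends on that arm's mean.

**Theorem 3.2.** *Let rewards be Gaussian and $\boldsymbol m=(2,3,\infty)$, so that $\ell=5/6$. Put $\boldsymbol\mu=(1,0,-5)$ and $\boldsymbol\mu'=(1,0,5)$.*

1. *$C(\boldsymbol\mu,\boldsymbol m)=10/3$ and $C(\boldsymbol\mu',\boldsymbol m)\le37$.*
2. *A consistent algorithm with $R_T/\ln T\to10/3$ on $\boldsymbol\mu$ has $\liminf R_T/\ln T\ge39$ on $\boldsymbol\mu'$.*
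3. *The ratio $C(\cdot,\boldsymbol m)/C_{\rm LR}(\cdot)$ is unbounded.*

### 3.3. Analysis of Thompson Sampling and KL-UCB

Call an algorithm *classically optimal* if it does not use the horizon and, with patient Gaussian arms, satisfies $\mathbb E N_k(t)\le(2/\Delta_k^2+o(1))\ln t$ for every instance and every $k\neq k^*$. Examples are Thompson Sampling with the Jeffreys prior (Korda et al., 2013) and KL-UCB (Cappé et al., 2013).

**Proposition 3.3.** *Let rewards be Gaussian with distinct means. Suppose the best arm has patience $m=m(T)\to\infty$, with $m\le T^\gamma$ for some $\gamma<1$, and the other arms are patient. A classically optimal algorithm, run unchanged until an arm leaves, has $R_T\ge T\,m^{-1-o(1)}$.*

## 4. Our Algorithm

### 4.1. FC-Plan Algorithm

FC-Plan estimates the means while keeping all arms, and then follows a route that is optimal for the estimate. Before leaving a regime, it tests each arm that it is about to lose. A failed test is recoverable, because a regime can retain its arms indefinitely.

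**Algorithm 1: FC-Plan**

*Input:* $\boldsymbol m$, $T$ and a hub $D$. Set $L=\ln T$ and $\beta=L+(K+1)\ln L$. All connecting walks are shortest paths.

1. **Pilot.** Walk to $D$. Repeat $\lceil\sqrt L\rceil$ times a shortest closed walk that pulls every arm. Let $\boldsymbol\nu$ be the vector of empirical means.
2. **Plan.** Among routes that start at $D$, have length at most $\ln L$ and are feasible for $\boldsymbol\nu$, choose one of least cost under $\boldsymbol\nu$. Let $a$ be the best arm of $\boldsymbol\nu$. If $\boldsymbol\nu$ is not an instance or no such route exists, go to Step 5.
3. **Execute.** For $i=1,\dots,q$:
   - Write $x^i$ as a combination of at most $K$ simple cycles $c$ of $D_i$, with coefficients $y_c\ge0$ (Carathéodory's theorem).
   - Walk to $D_i$, and traverse each cycle $c$ exactly $\lceil(1+L^{-1/6})y_cL\rceil$ times.
   - Let $N$ and $\hat{\boldsymbol\mu}$ be the counts and empirical means since the pilot ended. If $I_k(N,\hat{\boldsymbol\mu})<\beta$ for some $k\ne a$ with $i(k)=i$, go to Step 5.
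4. **Commit.** Pull $a$ until the end.
5. **Fallback.** Repeat a simple cycle of the current regime $\lceil L^2\rceil$ times, and let $b$ be its empirically best arm. Then alternate $b$ with each patient arm, $\lceil L^2\rceil$ times each. Commit to the empirically best of $b$ and the patient arms, using only samples from this step.

**Theorem 4.1.** *Let $\boldsymbol m$ be schedulable.*

1. *For every hub $D$, FC-Plan is consistent and has $\limsup R_T/\ln T\le C_D(\boldsymbol\mu,\boldsymbol m)$ on every instance.*
2. *Whether or not a hub exists, every instance satisfies*
$$\min_{\text{consistent algorithms}}\ \limsup_{T\to\infty}\frac{R_T}{\ln T}=C(\boldsymbol\mu,\boldsymbol m).$$

The proof is in Appendix B.

### 4.2. Moving Between Feasible Cycles

The hub is chosen before any reward is seen. To be optimal everywhere, the learner must be able to pass from it to the schedule it later prefers. Simply concatenating two schedules can almost double an arm's waiting time. The next theorem shows that a safe passage exists.

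**Theorem 4.2.** *Suppose $\ell<1/2$. Any periodic schedule that keeps all arms can be continued into a shift of any other such schedule without losing an arm. Consequently there is exactly one full regime, and it is a hub.*

*Proof Sketch.* We leave the first schedule at a time that minimizes a truncated sum of normalized ages. We then require one pull of each arm in each of a sequence of windows, each about half as long as its patience. The choice of starting time gives Hall's condition for these windows. The same construction, reversed in time, enters the second schedule. □

**Theorem 4.3.** *With a suitable hub, FC-Plan has $R_T/\ln T\to C(\boldsymbol\mu,\boldsymbol m)$ on every instance in each of the following cases.*

1. *$\ell<1/2$.*
2. *The finite patience values form a divisibility chain, and either $\ell<1$, or $\ell=1$ and all arms are impatient.*
3. *All arms are impatient, and some consistent algorithm has $R_T/\ln T\to C(\boldsymbol\mu,\boldsymbol m)$ on every instance.*

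Case 2 includes every common patience $m\ge K$. In this case, if all arms are impatient, the state graph drops out of the formula. For an ordering $k_1,\dots,k_{K-1}$ of the suboptimal arms, put $S_i=[K]\setminus\{k_1,\dots,k_{i-1}\}$. Then $C$ is the least value, over orderings, of the convex program
$$\min_{x^i\in\mathbb R_+^{S_i}}\ \sum_{i=1}^{K-1}\sum_k\Delta_kx_k^i\quad\text{s.t.}\quad x^i_k\ge\frac{\|x^i\|_1}{m_k}\ \ (k\in S_i),\qquad I_{k_i}(x^1+\dots+x^i,\boldsymbol\mu)\ge1.\tag{3}$$
Full proofs are in Appendix C.

### 4.3. The Price of Impatience

For Gaussian rewards, $C_{\rm LR}=\sum_{k\ne k^*}2/\Delta_k$.

**Theorem 4.4.** *Let rewards be Gaussian. For every $\boldsymbol m$,*
$$C(\boldsymbol\mu,\boldsymbol m)\ge\sum_{k\ne k^*}\frac2{\Delta_k}\Big(1+\frac1{m_k-1}\Big),$$
*with equality when $K=2$. If $\ell<5/6$ and $M=\lceil1/(5/6-\ell)\rceil$, there is a hub $D$ such that, on every instance,*
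$$C_D(\boldsymbol\mu,\boldsymbol m)\le\sum_{k\ne k^*}\frac2{\Delta_k}\Big(1+\frac{2M}{m_k}\Big).$$

Below load $5/6$, one algorithm is therefore within a factor $1+M$ of the Lai–Robbins bound, for any number of arms. Theorem 3.2 shows that this threshold is sharp.

**Corollary 4.5.** *Let rewards be Gaussian and $\min_km_k(T)\to\infty$. Then one algorithm has $R_T/\ln T\to C_{\rm LR}(\boldsymbol\mu)$ on every instance.*

This covers patience of order $(\ln T)^\theta$ with $0<\theta<1$, where Shao and Fang (2024, Theorem 3.5) show that UCB can have nearly linear regret.

### 4.4. Extension: Unknown Patience

Shao and Fang observe that a lower bound on patience can be used in place of its true value. One might hope to do better by discovering that the arms are more patient than promised. This is impossible.

**Proposition 4.6.** *Suppose an algorithm is given only a lower bound $\boldsymbol m$, and is consistent under every patience vector $\boldsymbol m'\ge\boldsymbol m$. Then under every such $\boldsymbol m'$, it has $\liminf R_T/\ln T\ge C(\boldsymbol\mu,\boldsymbol m)$.*

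Proofs for Sections 4.3 and 4.4 are in Appendix D.

## 5. Examples and Limitations

With two Gaussian arms, $C=\frac2\Delta\cdot\frac m{m-1}$, where $m$ is the patience of the *worse* arm. This interpolates between the explore-then-commit constant and the Lai–Robbins constant.

At full load the price can be exponential. Take Gaussian rewards, $\boldsymbol m=(2,4,\dots,2^{K-1},2^{K-1})$ and $\boldsymbol\mu=(0,\dots,0,1)$. While all arms are present, arm $k$ has frequency exactly $1/m_k$. Taking $x=0$ in (1) shows that the first dismissal needs $n_K\ge2$. Thus $C\ge2^K-2$, whereas $C_{\rm LR}=2(K-1)$.

Our results are asymptotic, and the planning step is not polynomial in $K$. For finite patience values, even deciding whether $C<\infty$ is pinwheel schedulability, and so is PSPACE-complete. We do not know whether one algorithm is always optimal on all instances when $1/2\le\ell<5/6$. We also do not know whether Theorem 3.2 has an analogue with fixed finite patience values.

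## A. Proofs for the Hardness Results

Throughout the appendices, $L=\ln T$. We twice use the following fact.

**(F)** Suppose events $E_T$ depend on only a bounded number of rewards from the arms on which two instances differ. Then $\Pr(E_T)\to0$ under one instance if and only if it does under the other.

This holds because the likelihood ratio of those rewards is a positive, integrable random variable whose law does not depend on $T$.

**Lemma A.1.** *Fix a consistent algorithm, an instance $\boldsymbol\mu$, $B>0$ and $\varepsilon\in(0,1)$. With probability tending to one:*

*(a) every impatient arm with $\tau_k\le BL$ has $I_k(N(\tau_k),\boldsymbol\mu)\ge(1-\varepsilon)L$;*

*(b) every patient arm $k\ne k^*$ has $N_k(T)\,d(\mu_k,\mu^*)\ge(1-\varepsilon)L$.*

Since $I_{k^*}(\cdot,\boldsymbol\mu)=0$, part (a) also says that $k^*$ does not leave by round $BL$.

*Proof.* Let $\boldsymbol\lambda$ be an instance and $E$ an event determined at a stopping time $\tau$. Suppose that on $E$ we have $N_j(\tau)=O(L)$ for all $j$ with $\lambda_j\ne\mu_j$, and
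$$\sum_jN_j(\tau)d(\mu_j,\lambda_j)\le(1-2\varepsilon/3)L.$$
Apply the strong law of large numbers to each arm's sequence of log-likelihood ratios. Outside an event of probability $o(1)$ under $\boldsymbol\mu$, the total log-likelihood ratio at $\tau$ is at most $(1-\varepsilon/3)L$ on $E$. Therefore
$$\Pr\nolimits_{\boldsymbol\mu}(E)\le T^{1-\varepsilon/3}\Pr\nolimits_{\boldsymbol\lambda}(E)+o(1).$$
If $E$ forces $\rho_T=\Omega(T)$ under $\boldsymbol\lambda$, consistency makes the right side tend to zero.

For (a), compactness gives a finite set $\Lambda$ of instances with best arm $k$ such that
$$\min_{\boldsymbol\lambda\in\Lambda}\sum_jn_jd(\mu_j,\lambda_j)\le I_k(n,\boldsymbol\mu)+\varepsilon/3\qquad\text{whenever }\|n\|_1\le B.$$
A violation of (a) is thus covered by finitely many events of the above form, with $\tau=\tau_k$. Each loses the best arm of $\boldsymbol\lambda$ by round $BL$.

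For (b), take $\tau=T$ and obtain $\boldsymbol\lambda$ by raising $\mu_k$ slightly above $\mu^*$. □

**Proof of Theorem 3.1.** If there is no full regime, some arm leaves within $V$ rounds. This contradicts Lemma A.1(a).

Now fix $0\le A<C_D$ and $\varepsilon\in(0,1/2)$ with $A/(1-2\varepsilon)<C_D$. If $\rho_T\le AL$, each suboptimal arm is pulled $O(L)$ times. All suboptimal impatient arms then leave by round $t_0=\lfloor BL\rfloor$, for a suitable constant $B$. It suffices to show that, for large $T$, no path satisfies $D_{\rm first}=D$, $\rho_T\le AL$ and the conclusions of Lemma A.1.

Suppose such a path exists. Let $D_1=D,\dots,D_q$ be the regimes it visits through round $t_0$. Erasing cycles as they close splits this walk into simple cycles and one simple path. Let $Lx^i$ be the total pull count of the cycles in $D_i$.

Let $k\ne k^*$ be impatient. Every cycle step taken up to round $\tau_k$ lies in a regime where $k$ is present. The simple path has fewer than $V$ steps. So Lemma A.1(a) and (2) imply that $k$ is present in $D_1$ and that
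$$I_k(n^{i(k)},\boldsymbol\mu)\ge1-2\varepsilon.\tag{4}$$
Arm $k^*$ is still present after round $t_0$. In particular, $D_1$ is full.

Let $D^*$ be the regime reached by pulling $k^*$ repeatedly after round $t_0$. Append it to the route, unless it is already $D_q$. Since $m_{k^*}\ge2$, its cone contains the unit vector $e_{k^*}$ and the vector $e_{k^*}+e_k$ for each patient $k$.

In this last stage, raise the total count of each suboptimal patient arm to $N_k(T)/L$, and add $z$ pulls of $k^*$. As $z\to\infty$, the evidence (1) against such an arm tends to $N_k(T)d(\mu_k,\mu^*)/L\ge1-\varepsilon$. So for large $z$, (4) holds for all $k\ne k^*$.

The route has cost at most $\rho_T/L\le A$. Dividing its vectors by $1-2\varepsilon$ gives a feasible route from $D$ of cost below $C_D$, a contradiction. Summing over $D$ and taking expectations gives the bound on $R_T$. □

**Proof of Theorem 3.2.** Suppose arm 3 is pulled in round $t\ge2$. Keeping arm 1 requires pulling it in rounds $t-1$ and $t+1$, and then arm 2 leaves. So arm 3 is pulled at most three times up to the first departure. The only full regime is generated by the cycles $12$ and $112$, and its cone is
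$$\{x:\ x_2\le x_1\le2x_2,\ x_3=0\}.$$

*Part 1.* For $\boldsymbol\mu$, Theorem 4.4 gives $C\ge3+1/3$. Take $x^1=(6,3,0)$, which gives $I_2=1$. Follow it by a stage on arms $\{1,3\}$ with slightly more than $1/18$ pulls of arm 3 and many pulls of arm 1. The cost approaches $10/3$.

For $\boldsymbol\mu'$, take $x^1=(4,4,0)$ and then $x^2=(1/4,0,1/4)$. Now $I_2(n^1,\boldsymbol\mu')=1$ and $I_1(n^2,\boldsymbol\mu')>1$. The cost is $4\cdot\frac{17}4+5\cdot4=37$.

*Part 2.* Work under $\boldsymbol\mu$. By Theorem 3.1, $\rho_T/L\ge10/3-o(1)$ in probability. Its mean tends to $10/3$, so $\rho_T/L\to10/3$ in probability.

With probability tending to one, arm 2 therefore leaves within $13L$ rounds, while arm 1 is present. By Lemma A.1(b), arm 3 contributes at least $(1/3-o(1))L$ to $\rho_T$. Writing $n_j=N_j(\tau_2)/L$, we have in probability
$$n_2\le3+o(1),\qquad \frac{n_1n_2}{2(n_1+n_2)}\ge1-o(1),\qquad n_1\le2n_2+o(1).$$
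The second inequality is Lemma A.1(a), and the third follows from $m_2=3$. Together they force $(n_1,n_2)\to(6,3)$.

The event that arm 2 leaves first, with $(n_1,n_2)$ close to $(6,3)$, depends on at most three rewards of arm 3. By (F), its probability also tends to one under $\boldsymbol\mu'$. There these pulls cost $(4\cdot6+5\cdot3-o(1))L=(39-o(1))L$.

*Part 3.* Take means $(\delta,0,1)$ with $0<\delta\le1/2$, so that $C_{\rm LR}\le6$. In a feasible route, some suboptimal arm has evidence at least $1$ at the end of the full regime. At that point $n_3=0$, so $I_1=0$ and $I_2\le\delta^2(n_1+n_2)/8$. Both gaps are at least $1/2$, and hence $C\ge4/\delta^2$. □

**Proof of Proposition 3.3.** Number the best two arms 1 and 2, and let $\delta=\mu_1-\mu_2$. Fix $G>0$ and $\varepsilon\in(0,1)$. Obtain $\boldsymbol\lambda$ by lowering $\mu_1$ to $\mu_2-G$. Set
$$t=m\lceil\ln m\rceil^2,\qquad n=\lfloor2(1+\varepsilon)\ln t/G^2\rfloor.$$

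Consider the event $E=\{N_1(t)\le n\}$ in the classical problem. Markov's inequality gives $\Pr_{\boldsymbol\lambda}(E)\ge\varepsilon/3$ for large $T$. The event involves only the first $n$ rewards of arm 1. Under $\boldsymbol\lambda$, their log-likelihood ratio against $\boldsymbol\mu$ is at most $(1+\varepsilon)n(G+\delta)^2/2$ with probability tending to one. Thus
$$\Pr\nolimits_{\boldsymbol\mu}(E)\ge\tfrac\varepsilon4\,t^{-(1+\varepsilon)^2(1+\delta/G)^2}.$$

For large $T$ we have $(t-n)/(n+1)\ge m$. So on $E$, arm 1 is ignored for $m$ consecutive rounds by time $t=o(T)$. In the impatient problem it then leaves, which gives $R_T\ge\delta(T-t)\Pr_{\boldsymbol\mu}(E)$. Finally let $\varepsilon\to0$ and $G\to\infty$. □

## B. Proofs for FC-Plan Algorithm

**Proof of Theorem 4.1.**

*Consistency.* Condition on the pilot. The pulls of Step 3 then follow a fixed sequence until a test fails, so the counts $N$ at each test are deterministic.

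The variables $Y_j=N_jd(\hat\mu_j,\mu_j)$ are independent, and Chernoff's bound gives $\Pr(Y_j\ge y)\le2e^{-y}$. Hence $\mathbb Ee^{\theta Y_j}\le2/(1-\theta)$ for $\theta\in(0,1)$. Taking $\theta=1-1/\beta$ yields
$$\Pr\Big(\sum_jY_j\ge\beta\Big)\le e\,(2\beta)^Ke^{-\beta}=O\Big(\frac1{TL}\Big).$$

The true vector $\boldsymbol\mu$ is admissible in the infimum defining $I_{k^*}(N,\hat{\boldsymbol\mu})$, so this evidence is at most $\sum_jY_j$. There are at most $V$ stages. Thus the evidence against $k^*$ reaches $\beta$ at some test with probability $o(1/T)$.

Outside that event, the algorithm either commits to $k^*$ or enters the fallback with $k^*$ present. The fallback cycle pulls every impatient arm that is present, and the alternation retains $b$ because $m_b\ge2$. Each comparison uses at least $L^2$ samples per arm, so the fallback errs with probability $e^{-\Omega(L^2)}$.

Commitment always occurs within $O(L^2)$ rounds. Hence $R_T=O(L^2)$ on every instance.

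*The constant.* Assume $C_D=C_D(\boldsymbol\mu,\boldsymbol m)<\infty$, and put $\eta=L^{-1/5}$. Let $\mathcal G$ be the event that

- $\|\boldsymbol\nu-\boldsymbol\mu\|_\infty\le\eta$, and
- at each test, $|\hat\mu_j-\mu_j|\le\eta$ for every arm with $N_j\ge\sqrt L$.

Chernoff's bound gives $\Pr(\mathcal G^c)\le e^{-\Omega(L^{1/10})}$. Work on $\mathcal G$ with $T$ large, so that $a=k^*$.

Fix $\varepsilon>0$ and a route from $D$ that is feasible for $\boldsymbol\mu$ and costs at most $C_D+\varepsilon$. After scaling by $1+\varepsilon$, it has length at most $\ln L$, and by (2) it is feasible for $\boldsymbol\nu$. The planning step therefore succeeds. The chosen route has cost under $\boldsymbol\mu$ at most
$$(1+\varepsilon)(C_D+\varepsilon)+O(\eta\ln L).$$

At the $i$-th test, $N=(1+L^{-1/6})Ln^i+O(1)$. Set to zero the coordinates of $N$ below $\sqrt L$. This can only decrease the evidence, and it makes the corresponding empirical means irrelevant. For every tested arm, (2) then gives
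$$I_k(N,\hat{\boldsymbol\mu})\ge(1+L^{-1/6})L-O(\sqrt L+\eta L\ln L)\ge\beta.$$
So all tests pass.

The pilot costs $O(\sqrt L)$. The event $\mathcal G^c$ and wrong commitments together contribute $o(1)$ to the expected regret. Letting $\varepsilon\to0$ proves part 1.

For part 2, fix an instance $\boldsymbol\mu^0$ and a full regime $D$ minimizing $C_D(\boldsymbol\mu^0,\boldsymbol m)$. Replace the pilot by walking to $D$ and setting $\boldsymbol\nu=\boldsymbol\mu^0$. The consistency proof holds for any $\boldsymbol\nu$, and the second argument applies when $\boldsymbol\mu=\boldsymbol\mu^0$. Theorem 3.1 supplies the matching lower bound. □

## C. Proofs on Feasible Cycles

A *template* is a cyclic word over the impatient arms and a blank symbol, in which each impatient arm $k$ occurs with all cyclic gaps at most $m_k$. Let $f_k$ be the frequency of $k$, with $f_k=0$ for patient arms. If there are patient arms, we require at least one blank.

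**Lemma C.1.** *Fix a template. For each nonempty $S\subseteq[K]$ containing all patient arms, there is a regime $D(S)$ whose set of present arms is $S$, and*
$$\mathrm{Cone}(D(S))\supseteq\{x\in\mathbb R_+^S:\ x_k\ge f_k\|x\|_1\text{ for all }k\in S\}.\tag{5}$$
*Moreover, $D(S')$ is reachable from $D(S)$ whenever $S'\subseteq S$, and $D([K])$ is a hub.*

*Proof.* In each period, keep the letters in $S$ and fill the other slots with arbitrary arms of $S$. Every sequence of such fillings retains $S$, and the other arms eventually leave. From then on, the state at the end of a period depends only on that period's filling. These states are therefore mutually reachable and lie in one regime, which we call $D(S)$.

Giving every spare slot to arm $j\in S$ yields the frequency vector
$$\sum_{k\in S}f_ke_k+\Big(1-\sum_{k\in S}f_k\Big)e_j.$$
These vectors generate the right side of (5). Switching to fillings for $S'$ leads to $D(S')$. Finally, blanks in successive periods can be given to all the patient arms, so $D([K])$ is a hub. □

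We also use a construction of Holte et al. (1989). If integers $p_k$ form a divisibility chain with $\sum_k1/p_k\le1$, they can be assigned disjoint residue classes modulo $p_k$. Indeed, take them in increasing order. The slots occupied so far form a union of classes modulo the current $p_k$ and have density below one, so a free class remains.

**Proof of Theorem 4.2.** All sums below run over impatient arms. Put $h_k=\lceil m_k/2\rceil$ and $u=\sum_k1/h_k$. Then $u\le2\ell<1$, $h_k\ge2$, and $2h_k-1\le m_k\le2h_k$.

Let $\sigma$ and $\sigma'$ be the two periodic schedules, extended in both directions of time. We follow $\sigma$ through round $0$ and resume with $\sigma'$ in round $H+1$, for a large $H$. In between, we give each impatient arm a sequence of disjoint windows and pull it once in each.

*Windows at the left end.* Let $a_k(t)$ be the age of arm $k$ under $\sigma$ after round $t$. Define
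$$b_k(t)=\min\{a_k(t)+1,h_k\},\qquad\Psi(t)=\sum_k\frac{b_k(t)}{h_k}.$$
Choose the origin of time so that $\Psi$ is minimal at $0$.

Fix an arm, drop its index, and write $a=a(0)$ and $b=b(0)$. Its windows are the integer intervals
$$\big(jh-b,\ (j+1)h-b\big],\qquad j=1,2,\dots$$
If $a\ge h$, truncate the first window from $(0,h]$ to $(0,m-a]$, which is nonempty.

Any pull in the first window is on time. This is clear for a truncated window, and otherwise the gap is at most $a+2h-b=2h-1\le m$. Pulls in consecutive windows are also at most $2h-1$ rounds apart.

Let $w(t)$ be the number of this arm's windows contained in $(0,t]$. We claim that
$$w(t)\le\frac{t+b-b(t)}h.\tag{6}$$
Without truncation, $w(t)=\max\{0,\lfloor(t+b)/h\rfloor-1\}$, and (6) follows from $b(t)\le\min\{h,b+t\}$. Truncation changes the count only when $m-a\le t<h$, and then $w(t)=1$ and $b=h$. In that case $\sigma$ itself pulls the arm in $(0,t]$. So $b(t)\le t$, and (6) holds again.

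Summing (6) over arms gives
$$\sum_kw_k(t)\le ut+\Psi(0)-\Psi(t)\le t.\tag{7}$$

*Joining the two ends.* Apply the same construction to the time reversal of $\sigma'$. This gives windows running leftwards from round $H$.

For each arm, shorten at most $h_k-1$ of its left windows by one round each, shifting the later windows accordingly, so that the two sequences fall into step. Let $W=\lceil(2K+2)/(1-u)\rceil$. For large $H$, we can place all shortened windows more than $W+2\max_kh_k$ rounds from one another and from both ends. Pulls in consecutive windows are still at most $2h_k-1$ apart.

*Hall's condition.* Distinct rounds can be assigned to all windows if every interval $J\subseteq[1,H]$ of $s$ rounds contains at most $s$ windows. There are three cases.

- If $s\ge W$, then $J$ contains at most $2K$ truncated windows and at most $s/W+1$ shortened ones. The total number of windows is at most $us+s/W+1+2K\le s$.
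- If $s<W$ and $J$ contains round $1$ or round $H$, apply (7) or its mirror image.
- Otherwise $J$ contains no truncated window and at most one shortened window. The total is an integer no larger than $us+1/2$, so it is at most $s$.

Fill the unassigned rounds arbitrarily. This joins $\sigma$ to $\sigma'$ without a departure.

Every full regime contains a periodic schedule, so any two full regimes are mutually reachable and hence equal. Finally, round each finite $m_k$ down to a power of two. The load stays below one, so the residue-class construction gives a template with a blank. By Lemma C.1, a hub exists. □

**Proof of Theorem 4.3.** By Theorems 3.1 and 4.1, it suffices to find a hub $D$ with $C_D=C$ on every instance.

*Case 1.* This is immediate from Theorem 4.2.

*Case 2.* The residue-class construction gives a template with $f_k=1/m_k$. In any regime, a closed walk of length $n$ pulls each present arm $k$ at least $n/m_k$ times. So (5) is an equality, and $\mathrm{Cone}(D(S))$ contains the cone of every regime with present set $S$.

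Given any route, replace each regime by the corresponding $D(S)$, and merge stages with the same $S$. This preserves feasibility and cost, so $C_{D([K])}=C$. When all arms are impatient, ordering the suboptimal arms by $i(k)$ and allowing zero stages gives program (3).

*Case 3.* Here $C$ is finite on every instance, since a large multiple of any cycle in a full regime is a feasible route. Take an algorithm that attains $C$ everywhere. On one fixed instance, some regime $D$ has $\Pr(D_{\rm first}=D)\ge1/V$ along an infinite sequence of horizons.

By (F), on each instance $\boldsymbol\mu$ this probability stays above some $p(\boldsymbol\mu)>0$ along the same sequence. Suppose $C<A<C_D$ at $\boldsymbol\mu$. The refined bound in Theorem 3.1 then gives
$$\limsup R_T/L\ge C+p(\boldsymbol\mu)(A-C)>C,$$
a contradiction. Hence $C_D=C<\infty$ everywhere. In particular $D$ is full, and so it is a hub. □

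## D. Proofs on the Price of Impatience

**Proof of Theorem 4.4.**

*Lower bound.* Take a feasible route and an arm $k\ne k^*$, and write $n=n^{i(k)}$. Since $k$ is present throughout these stages, $n_k\ge\|n\|_1/m_k$. By (1),
$$1\le I_k(n,\boldsymbol\mu)\le\tfrac12\min_x\big\{n_k(x-\mu_k)^2+(\|n\|_1-n_k)(\mu^*-x)^2\big\}=\frac{\Delta_k^2n_k}2\Big(1-\frac{n_k}{\|n\|_1}\Big).$$
The last factor is at most $1-1/m_k$. Thus $\Delta_kn_k\ge\frac2{\Delta_k}\big(1+\frac1{m_k-1}\big)$, and we sum over $k$.

*A route from a template.* Fix a template and put $g=1-\sum_{k\ne k^*}f_k>0$. Give every blank or vacated slot to $k^*$. Dismiss each suboptimal impatient arm $k$ at time
$$t_k=\frac2{\Delta_k^2}\Big(\frac1{f_k}+\frac1g\Big).$$
At that time $n_k=f_kt_k$ and $n_{k^*}\ge gt_k$, so
$$I_k\ge\frac{\Delta_k^2}2\Big(\frac1{n_k}+\frac1{n_{k^*}}\Big)^{-1}\ge1.$$
In a last stage, give each suboptimal patient arm slightly more than $2/\Delta_k^2$ pulls, and give $k^*$ sufficiently many. By Lemma C.1 this is a route, and hence
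$$C_{D([K])}(\boldsymbol\mu,\boldsymbol m)\le\sum_{k\ne k^*}\frac2{\Delta_k}\Big(1+\frac{f_k}g\Big).\tag{8}$$

*Two arms.* If the worse arm $k$ is impatient, use the word consisting of $k$ followed by $m_k-1$ copies of $k^*$, or blanks if $k^*$ is patient. Then $f_k/g=1/(m_k-1)$. If $k$ is patient, alternate $k^*$ with blanks, or use only blanks if $k^*$ is also patient. Then $f_k=0$. In both cases (8) meets the lower bound.

*Load below $5/6$.* Add a dummy task of period $M$. The load is now at most $5/6$, so Kawamura's theorem provides a schedule. It can be taken periodic because there are finitely many states. Turn the dummy task into blanks, and repeat the word until its length $n$ is at least every finite $m_k$.

Next, turn letters into blanks one at a time, for as long as the word remains a template. If arm $k$ then occurs $c\ge2$ times, any two consecutive gaps sum to more than $m_k$, so $cm_k<2n$. If it occurs once, then $f_k=1/n\le1/m_k$. Thus $f_k\le2/m_k$ for every arm, and $g\ge1/M$ on every instance. Now apply (8). □

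**Proof of Corollary 4.5.** Run FC-Plan as if every arm had patience
$$M_T=\min\{\min_km_k(T),\lfloor\sqrt{\ln L}\rfloor\}\to\infty,$$
using the hub of a template with $f_k=1/M_T$. All its pulls are legal under the true patience values.

For $\boldsymbol\nu$ near $\boldsymbol\mu$, the route behind (8) has length $O(M_T)=o(\ln L)$. Its cost is at most
$$\Big(1+\frac1{M_T-K+1}\Big)C_{\rm LR}(\boldsymbol\nu).$$
Use it as the comparison route in Appendix B. The graph-dependent constants in that proof are numbers of stages and lengths of shortest walks and simple cycles. They are polynomial in $V\le(M_T+1)^K$, and so are bounded by a power of $\ln L$. All error terms therefore remain negligible, and $\limsup R_T/L\le C_{\rm LR}(\boldsymbol\mu)$. The classical Lai–Robbins bound gives the reverse inequality. □

**Proof of Proposition 4.6.** Let $\tau_k$ now be the first round that completes $m_k$ consecutive rounds without a pull of $k$, whether or not the arm leaves. Through that round, the run is the same as under $\boldsymbol m'$ with its $k$-th entry lowered to $m_k$. The algorithm is consistent for that vector too, so Lemma A.1 holds with these times. In particular, for any fixed $B$, $\tau_{k^*}>BL$ with probability tending to one.

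On such a path, replace every pull of a suboptimal arm $j$ after $\tau_j$ by a pull of $k^*$. Through round $BL$, the new path is legal for $\boldsymbol m$, with departure times $\tau_j$. The replacement does not increase $\rho_T$, and it does not change the counts of suboptimal arms with $m_j=\infty$.

Nor does it decrease $I_k(N(\tau_k),\boldsymbol\mu)$. In (1), the count $n_k$ is unchanged, and $d(\mu_j,x)\le d(\mu^*,x)$ whenever $x<\mu_j$. The pathwise argument in the proof of Theorem 3.1 therefore applies to the new path and gives the claim. □
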